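\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}

\title{Lossless augmentation of goodness-of-fit tests:\\ a Pythagorean law for sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When secondary diagnostics are added to a goodness-of-fit test at a
fixed level, the primary test loses power at some alternatives. We
determine how many observations are needed to prevent this. The setting
is the Gaussian shift experiment of any dimension, which includes the
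local limit of goodness-of-fit testing.

Take any finite or countable family of two-sided tests of size
\(\alpha\), with any dependence, using \(n_0,n_1,\ldots\) observations.
We prove that one test of size \(\alpha\) with \(N\) observations is at
least as powerful as each of them, at every alternative, as soon as
\[
N^2\ \geq\ n_0^2+C\sum_{r\geq1}n_r^2,
\]
where \(C\) depends only on \(\alpha\). The law is sharp up to the value
of \(C\). Thus a fraction \(\varepsilon\) of primary efficiency buys
secondary efficiency of order \(\sqrt\varepsilon\), whereas chain and
minimum-\(p\) rules cannot guarantee more than order
\(\varepsilon\log(1/\varepsilon)\). For many tests of equal priority we
find the exact asymptotic constant.

The proof rests on a general comparison: any power that a combination
rule attains for independent two-sided statistics, one of which carries
the signal, can also be attained for dependent statistics. The
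comparison also gives a closed formula for level budgets. At
\(\alpha=0.05\), reserving \(0.75\%\) of the level for diagnostics can
be fully compensated, at all alternatives, by \(1.3\%\) more
observations. The dominating tests are obtained by duality and are not
given in closed form.
\end{abstract}

\section{Introduction}

Suppose that a standard normal null is to be tested with the
Kolmogorov--Smirnov (KS) statistic, and that the sample variance and
skewness should be monitored as well. Guchenko \cite{guchenko} proposes
a chain test that moves a small part of the level from KS to these two
diagnostics. In his simulations, moving \(0.75\%\) of the level gives
large gains against scale and tail alternatives and costs almost
nothing against location shifts. He draws a general principle from
this: a primary test can be broadened greatly while keeping nearly all
of its power.

Two questions are left open. Can the primary test be protected at
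\emph{every} alternative? If so, what is the best rate of exchange
between primary and secondary performance? The chain itself does not
give uniform protection. For every positive secondary budget, its
worst-case loss of limiting power relative to KS is \(1-\alpha\)
(Proposition~\ref{prop:cliff}). Some price is unavoidable, because tests
of a Gaussian mean with closed convex acceptance regions are admissible
\cite{birnbaum,stein}.

We measure the price in observations. A test has efficiency at least
\(e\) relative to another if, with \(n\) observations, it is at least as
powerful at every alternative as the other test with \(en\)
observations. Our main theorem says that efficiencies
\(e_0,e_1,\ldots\) relative to arbitrary two-sided tests of size
\(\alpha\) are attained by a single test of size \(\alpha\) whenever
\begin{equation}
\label{eq:law}
e_0+C_\alpha\sum_{r\geq1}e_r^2\leq1.
\end{equation}
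The constant does not depend on the tests, their number, their
dependence, or the dimension. A condition of the same form is necessary
already for orthogonal \(z\)-tests. Since the secondary efficiencies
enter through their squares, the marginal price of a new diagnostic is
zero. The principle of \cite{guchenko} is therefore true in a strong and
uniform sense, although rectangular rules do not attain the best rate.

Earlier guarantees for combined tests use coarser criteria. The minimum
of finitely many \(p\)-values inherits the best Bahadur slope
\cite{berkjones}. Aggregated tests inherit separation rates up to
logarithmic factors \cite{fromont}. The power enhancement principle
\cite{fan,kp19} adds a component of vanishing size, which has no effect
at contiguous alternatives. Kock and Preinerstorfer \cite{kp23}
construct tests that are consistent whenever some \(p\)-norm test is.
Here entire power functions are compared at one fixed level, with no
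error term.

In the opposite direction, Milbrodt and Strasser \cite{ms} and Janssen
\cite{janssen95,janssen00} showed that a goodness-of-fit test has a
limited amount of power to distribute. The curvature of its power
function is a Hilbert--Schmidt operator, so its local efficiencies along
orthogonal directions are square summable. Our lower bounds follow their
method. Condition~\eqref{eq:law} is a converse: up to a constant, square
summability is the only obstruction, even for arbitrary competing tests
and for alternatives far from the null.

The main tool is Royen's Gaussian correlation inequality
\cite{royen,latala}. Like its special case due to \v Sid\'ak
\cite{sidak}, it has been used in testing to control false rejections
\cite{jin,ramdas}. We use its consequence that a sum of even convex
functions of a Gaussian vector is more variable than the corresponding
independent sum. This follows from a classical fact on quadrant
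dependence \cite{dhaene}, and a version for functions of single
coordinates is Lemma~4.1 of Ramdas \cite{ramdas}. The new step is to
apply it to likelihood ratios in the dual of the power problem, where it
gives lower bounds on power. The duality is classical \cite{krafft}; see
\cite{ketz} for recent numerical work on whether a given test can be
dominated. The resulting problem for independent variables is of the
kind studied in \cite{gutmann,he}.

Section~\ref{sec:main} contains the comparison with independence, the
law~\eqref{eq:law}, and the lower bounds. These results are exact for
Gaussian data with known covariance. Section~\ref{sec:iid} transfers
them to goodness-of-fit testing under local alternatives, and
Section~\ref{sec:example} returns to KS. All proofs are in the appendix.

\section{Augmenting a primary test without losing power}
\label{sec:main}

\subsection{Formal setup}

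Let \(Z\) be a vector of \(d\leq\infty\) independent standard normal
variables. We observe \(X=\theta+Z\), where \(\theta\) lies in
\(\Theta=\R^d\), or in \(\Theta=\ell^2\) if \(d=\infty\), and we test
\(H_0:\theta=0\). A test is a Borel function \(\varphi:\R^d\to[0,1]\).
Its power function is \(\pi_\varphi(\theta)=\E\varphi(\theta+Z)\), and
its size is \(\pi_\varphi(0)\).

A test is \emph{two-sided} if \(\varphi(-x)=\varphi(x)\). It is
\emph{convex} if it is nonrandomized and its acceptance region is convex
and symmetric about the origin. Two-sided \(z\)-tests, weighted
chi-square tests and tests based on any norm are convex.

Fix \(\alpha\in(0,1)\). With \(\Phi\) the standard normal distribution
function, put
\[
z=\Phi^{-1}(1-\alpha),\qquad
\zeta=\Phi^{-1}(1-\alpha/2),\qquad
I(u)=\Phi'\bigl(\Phi^{-1}(u)\bigr).
\]
For tests \(\psi,\varphi\) of size \(\alpha\) and \(e\in[0,1]\), we say
that \(\psi\) has \emph{efficiency at least \(e\) relative to
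\(\varphi\)}, and write \(\psi\succeq_e\varphi\), if
\begin{equation}
\label{eq:eff}
\pi_\psi(\theta)\geq\pi_\varphi(\sqrt e\,\theta)
\qquad\text{for every }\theta\in\Theta.
\end{equation}
If \(X\) is the normalized mean of \(N\) Gaussian observations, the
right side is the power of \(\varphi\) with \(eN\) observations.

\subsection{Reduction to independent statistics}

Let \(Z_0,\ldots,Z_L\) be independent copies of \(Z\). Imagine that each
statistic is computed from its own copy and that the signal enters only
one copy. The first theorem says that this situation is the least
favorable one.

\begin{theorem}[Independence is the worst case]
\label{thm:independence}
Let \(f_0,\ldots,f_L:\Theta\to[0,1]\) be even functions. Suppose that a
measurable rule \(\Psi\) with values in \([0,1]\) satisfies
\(\E\Psi(Z_0,\ldots,Z_L)=\alpha\) and
\[
\E\Psi(Z_0,\ldots,Z_r+\theta,\ldots,Z_L)\geq f_r(\theta)
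\qquad\text{for all }r\text{ and }\theta.
\]
Then there is a two-sided test \(\psi\) of size \(\alpha\), based on
\(X\) alone, such that \(\pi_\psi\geq\max_rf_r\) on \(\Theta\).
\end{theorem}

\paragraph{Proof idea.}
By duality it suffices to match the average of \(\max_rf_r\) under each
symmetric prior. Split the prior according to the index that attains the
maximum. Its likelihood ratio becomes a sum of even convex functions.
By the Gaussian correlation inequality this sum is more variable than a
sum of independent copies, and a more variable likelihood ratio gives a
more powerful Neyman--Pearson test. See Appendix~\ref{app:independence}.

\medskip
For example, \(\Psi\) may be Fisher's, Stouffer's or Tippett's rule
applied to two-sided \(p\)-values. The test \(\psi\) is in general not
the same rule applied to the dependent \(p\)-values. Evenness cannot be
dropped, since no test of size \(\alpha\) dominates two power functions
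of size \(\alpha\) with different gradients at the origin.

\subsection{The price of a level budget}

As in \cite{guchenko}, divide the level into stage levels
\(\gamma_0,\ldots,\gamma_L\in(0,1)\), where \(L\geq1\) and
\(\prod_{r=0}^L(1-\gamma_r)=1-\alpha\).

\begin{theorem}[Lossless version of a chain]
\label{thm:chain}
Let \(\varphi_0\) be a two-sided test of the full size \(\alpha\), and
let \(s_1,\ldots,s_L\) be two-sided tests of sizes
\(\gamma_1,\ldots,\gamma_L\). Put
\begin{equation}
\label{eq:chain-eff}
e_0=\left\{\frac{(1-\alpha)\,I(\gamma_0)}{(1-\gamma_0)\,I(\alpha)}\right\}^2 .
\end{equation}
There is a two-sided test \(\psi\) of size \(\alpha\) with
\(\psi\succeq_{e_0}\varphi_0\) and
\[
1-\pi_\psi(\theta)\leq
\frac{1-\alpha}{1-\gamma_r}\,\bigl\{1-\pi_{s_r}(\theta)\bigr\}
\qquad\text{for all }\theta\text{ and }r=1,\ldots,L.
\]
In particular, \(\psi\) is everywhere at least as powerful as each
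\(s_r\).
\end{theorem}

\paragraph{Proof idea.}
Use the rectangular rule in the independent problem. Borell's noise
stability theorem replaces the primary test by a half-line. Ehrhard's
inequality and a sign-change argument then reduce all primary
alternatives to one moment condition, which is~\eqref{eq:chain-eff}. See
Appendix~\ref{app:chain}.

\subsection{The Pythagorean law}

We now ask for more: the secondary tests also have the full size
\(\alpha\). For a test \(\varphi\) of size \(\alpha\), define
\begin{equation}
\label{eq:kappa}
K(\varphi)=\E\bigl[\varphi(Z)(ZZ^{\top}-\mathrm{Id})\bigr],
\qquad
\kappa(\varphi)=\frac{\|K(\varphi)\|_{\mathrm{HS}}^2}{2I(\alpha)^2}.
\end{equation}
The matrix \(K(\varphi)\) is the Hessian of \(\pi_\varphi\) at the
origin. The number \(\frac12\|K(\varphi)\|^2_{\mathrm{HS}}\) is the
variance of the Hermite component of \(\varphi\) of degree two, so
\(\kappa(\varphi)\leq\bar\kappa:=\alpha(1-\alpha)/I(\alpha)^2\). A
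two-sided \(z\)-test has
\[
\kappa=\kappa_z:=2\zeta^2\Phi'(\zeta)^2/I(\alpha)^2,
\]
which is about \(2.47\) at \(\alpha=0.05\).

\begin{theorem}[Simultaneous domination]
\label{thm:main}
There are constants \(C_\alpha<\infty\) and, for each \(\eta>0\),
\(\delta(\alpha,\eta)>0\) with the following property. Let
\(\varphi_0,\varphi_1,\ldots\) be finitely or countably many two-sided
tests of size \(\alpha\), in any dimension \(d\leq\infty\). Let
\(e_0\in[0,1]\) and \(e_r\in(0,1]\) for \(r\geq1\). Assume one of the
following:
\begin{enumerate}
\item[(a)] \(e_0+C_\alpha\sum_{r\geq1}e_r^2\leq1\);
\item[(b)] for every \(r\geq1\) the test \(\varphi_r\) is convex and
\(e_r\leq\delta(\alpha,\eta)\), and
\begin{equation}
\label{eq:sharp}
e_0+\sum_{r\geq1}\{\kappa(\varphi_r)+\eta\}\,e_r^2\leq1.
\end{equation}
\end{enumerate}
Then there is a two-sided test \(\psi\) of size \(\alpha\) such that
\(\psi\succeq_{e_r}\varphi_r\) for every \(r\geq0\).
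\end{theorem}

\paragraph{Proof idea.}
Run \(\varphi_r\) on a fraction \(e_r\) of the data and take its
rejection probability given \(X\). A two-sided test has no linear
Hermite component, so this probability fluctuates on the scale \(e_r\)
instead of \(\sqrt{e_r}\). In the independent problem, add the probits
of these probabilities to the normal score of the primary statistic.
The sum acts on the primary test as noise of variance about
\(\sum_r\kappa(\varphi_r)e_r^2\), which is the efficiency lost. The
normal approximation behind this description has an error, but the
conclusion has none. The reason is that, by convexity, all the
inequalities for one test follow from a single moment inequality, and
that inequality holds with room to spare. See Appendix~\ref{app:main}.

\medskip
Put \(e_r=n_r/N\) and use \(e_0\leq(1+e_0^2)/2\). Part (a) shows that
\(N\) observations suffice to dominate the tests \(\varphi_r\) with
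\(n_r\) observations whenever
\begin{equation}
\label{eq:pythagoras}
N^2\geq n_0^2+2C_\alpha\sum_{r\geq1}n_r^2.
\end{equation}
Three consequences illustrate the range of this law.
\begin{itemize}
\item Any \(L\) two-sided tests with \(n\) observations each are
dominated by one test with \(O(n\sqrt L)\) observations.
\item One observation added to a sample of size \(n\) pays for any
two-sided secondary test that uses \(c_\alpha\sqrt n\) observations.
\item A primary test can keep efficiency \(0.99\) while the \(r\)th
member of any countable list of two-sided tests is matched with
efficiency \(c_\alpha/\{\sqrt r\log(r+1)\}\).
\end{itemize}
Here and below, \(c_\alpha\) denotes a positive constant that depends
only on \(\alpha\).

\subsection{Sharpness and the rectangular baseline}

\begin{proposition}[Lower bounds]
\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(i)] Fix a convex test \(\varphi\) of size \(\alpha\) in finite
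dimension, with \(\kappa(\varphi)>0\). Apply it to \(L\) disjoint blocks
of coordinates. The largest efficiency \(e^{(L)}\) that a test of size
\(\alpha\) can have relative to all \(L\) copies satisfies
\[
e^{(L)}=\frac{1+o(1)}{\sqrt{\kappa(\varphi)L}},\qquad L\to\infty.
\]
\item[(ii)] Let \(\varphi_r(x)=\one\{|x_r|>\zeta\}\) for
\(r=0,\ldots,L\). Suppose that \(\psi\) has size \(\alpha\) and
\(\psi\succeq_{e_r}\varphi_r\) for every \(r\). With
\(S=\sum_{r\geq1}e_r^2\),
\[
1-e_0\geq c_\alpha S
\qquad\text{and}\qquad
1-e_0\geq\tfrac12\zeta^2S-S^{3/2}/c_\alpha.
\]
\item[(iii)] In (ii), suppose also that \(\alpha\leq0.3\) and that
\(\psi\) accepts exactly when \(x_r\in B_r\) for every \(r\), where the
\(B_r\) are Borel sets. Then
\[
1-e_0\geq c_\alpha\sum_{r\geq1}\frac{e_r}{\log(2/e_r)}.
\]
\end{enumerate}
\end{proposition}

\paragraph{Proof idea.}
Domination with equal sizes orders the Hessians at the origin. The
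Neyman--Pearson lemma bounds each weighted sum of their entries. See
Appendix~\ref{app:lower}.

\medskip
By (i), the coefficient \(\kappa(\varphi_r)\) in~\eqref{eq:sharp} cannot
be lowered. By (ii), the quadratic rate is also optimal when the primary
test keeps nearly all of its efficiency. In that regime the least
possible loss for orthogonal \(z\)-tests lies between
\((\zeta^2/2-o(1))S\) and \((\kappa_z+o(1))S\). The two constants are
\(1.92\) and \(2.47\) at \(\alpha=0.05\), and their ratio tends to one
as \(\alpha\to0\).

Chain tests and weighted minimum-\(p\) tests are rectangular
\cite{guchenko}, so (iii) applies to them. For a primary loss
\(\varepsilon\) they give secondary efficiency
\(O(\varepsilon\log(1/\varepsilon))\), where the optimum has order
\(\sqrt\varepsilon\). For \(L\) equal priorities they give
\(O(L^{-1}\log L)\), where the optimum has order \(L^{-1/2}\). These
lower bounds come from alternatives near the null. If \(z\)-tests are to
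be matched only at one fixed power above \(\alpha\), Bonferroni's rule
needs just a factor of order \(\log L\) in sample size.

\subsection{A secondary question: one-sided alternatives}

For one-sided problems the same method gives a different law: the sample
sizes themselves add.

\begin{proposition}[Additive law on the orthant]
\label{prop:onesided}
Let \(d<\infty\), and let \(\varphi_0,\ldots,\varphi_L\) be arbitrary
tests of size \(\alpha\). If \(e_r\geq0\) and \(\sum_{r=0}^Le_r\leq1\),
there is a test \(\psi\) of size \(\alpha\) with
\(\pi_\psi(\theta)\geq\pi_{\varphi_r}(\sqrt{e_r}\,\theta)\) for all
\(r\) and all \(\theta\in[0,\infty)^d\). For the tests
\(\varphi_r(x)=\one\{x_r>z\}\), the condition \(\sum_re_r\leq1\) is
necessary.
\end{proposition}

\paragraph{Proof idea.}
Likelihood ratios are now monotone, so Harris's inequality replaces
Royen's. The independent problem is solved by Stouffer's weighted rule.
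See Appendix~\ref{app:onesided}.

\section{Transfer to goodness-of-fit testing}
\label{sec:iid}

Let \(Y_1,\ldots,Y_n\) be iid, and let \(P_0\) be a continuous null
distribution on \(\R\). Choose an orthonormal basis \((g_j)\) of the
mean-zero functions in \(L^2(P_0)\). A sequence \(P_n\) is \emph{local
with parameter} \(\theta\in\ell^2\) if, for \(v=\sum_j\theta_jg_j\),
\[
\int\Bigl\{\sqrt n\,\bigl(dP_n^{1/2}-dP_0^{1/2}\bigr)
-\tfrac12v\,dP_0^{1/2}\Bigr\}^2\longrightarrow0.
\]
Tests \(\varphi_n(Y_1,\ldots,Y_n)\) \emph{have limit} \(\varphi\) if
\(\E_{P_n}\varphi_n\to\pi_\varphi(\theta)\) along every local sequence.
The KS, Cram\'er--von Mises and Anderson--Darling tests, and Neyman's
smooth tests of fixed order, all have convex limits.

\begin{proposition}[Pitman efficiency]
\label{prop:iid}
Every test \(\psi\) of size \(\alpha\) in the Gaussian experiment is the
limit of tests \(\psi_n\) of exact size \(\alpha\) under \(P_0\).
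Consequently, suppose that the tests \(\varphi_{r,n}\) have limits
\(\varphi_r\), and that these limits and numbers \(e_r>0\) satisfy the
assumptions of Theorem~\ref{thm:main}. Then there are tests \(\psi_n\)
of exact size \(\alpha\) such that
\[
\lim_{n\to\infty}
\bigl(\E_{P_n}\psi_n-\E_{P_n}\varphi_{r,\lfloor e_rn\rfloor}\bigr)\geq0
\]
for every \(r\) and every local sequence \(P_n\).
\end{proposition}

\paragraph{Proof idea.}
Approximate \(\psi\) by continuous functions of finitely many
coordinates, evaluate them at empirical Fourier coefficients, and apply
Le Cam's third lemma. See Appendix~\ref{app:iid}.

\section{Example: KS with variance and skewness}
\label{sec:example}

Let \(P_0=\mathcal N(0,1)\). The equal-tailed variance and skewness
tests have as limits the two-sided \(z\)-tests in the directions
\((y^2-1)/\sqrt2\) and \((y^3-3y)/\sqrt6\). We first look at the chain
in the limit experiment.

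\begin{proposition}[Worst-case loss of the chain]
\label{prop:cliff}
Let \(\psi\) be a test of size \(\alpha\) that rejects when KS rejects
at a level \(\gamma_0\in(0,\alpha)\), or when the variance or skewness
statistic leaves a fixed interval. Let \(\varphi_0\) be the KS test of
size \(\alpha\). Then there are alternatives \(\theta^{(j)}\) with
\(\pi_{\varphi_0}(\theta^{(j)})\to1\) and
\(\pi_\psi(\theta^{(j)})\to\alpha\).
\end{proposition}

\paragraph{Proof idea.}
Give the Brownian bridge a narrow spike of drift near an endpoint, with
height between the two KS critical values. See Appendix~\ref{app:cliff}.

\medskip
Theorem~\ref{thm:chain} removes this loss at the price shown in
Table~\ref{tab:price}. The second column is the allocation studied in
\cite{guchenko}. The table applies to every two-sided primary test and
any number of two-sided diagnostics. In that theorem \(\gamma_r\) is the
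marginal size of a diagnostic. It agrees with the conditional level of
\cite{guchenko} when the statistics are independent.

\begin{table}[ht]
\centering
\caption{Observations that suffice to keep the full power of the primary
test at every alternative, from~\eqref{eq:chain-eff} with
\(\alpha=0.05\). Entries are rounded conservatively.}
\label{tab:price}
\begin{tabular}{lcccc}
\toprule
Share of the level given away, \(1-\gamma_0/\alpha\)
 & \(0.25\%\) & \(0.75\%\) & \(2\%\) & \(5\%\)\\
\midrule
Primary efficiency \(e_0\) & 0.9957 & 0.9872 & 0.9662 & 0.9164\\
Extra observations, \(1/e_0-1\)
 & \(0.43\%\) & \(1.29\%\) & \(3.50\%\) & \(9.12\%\)\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:main}(b) compares with the variance and skewness tests
at their full level \(0.05\). Since \(2\kappa_z<5\), for every
sufficiently small \(e\) one test has efficiency at least \(e\) relative
to both of them, and at least \(1-5e^2\) relative to KS.

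\section{Conclusion}

A two-sided primary test can be augmented by any two-sided diagnostics
without losing power at any alternative, provided that the sample is
slightly enlarged. The required sample sizes combine like the sides of a
right triangle, and dependence among the statistics never raises the
price above that of the independent case. Rectangular rules do not
attain this rate.

The results have three limits. First, they are existence theorems. For a
finite grid of alternatives the constraints form a linear program in
\(\psi\), but we have no closed form that covers all alternatives.
Second, for non-Gaussian data they concern local asymptotic power.
Third, the exact constant is determined for many equal priorities, but
only within a factor (about \(1.3\) at \(\alpha=0.05\)) when one test is
dominant. We do not know whether~\eqref{eq:law} holds for unbiased
primary tests that are not symmetric.

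\begin{thebibliography}{99}
\small

\bibitem{anderson} T.~W. Anderson. The integral of a symmetric unimodal
function over a symmetric convex set and some probability inequalities.
\emph{Proc. Amer. Math. Soc.} 6 (1955), 170--176.

\bibitem{berkjones} R.~H. Berk and D.~H. Jones. Relatively optimal
combinations of test statistics. \emph{Scand. J. Statist.} 5 (1978),
158--162.

\bibitem{birnbaum} A. Birnbaum. Characterizations of complete classes of
tests of some multiparametric hypotheses, with applications to
likelihood ratio tests. \emph{Ann. Math. Statist.} 26 (1955), 21--36.

\bibitem{bogachev} V.~I. Bogachev. \emph{Gaussian Measures}. American
Mathematical Society, 1998.

\bibitem{borell} C. Borell. Geometric bounds on the Ornstein--Uhlenbeck
velocity process. \emph{Z. Wahrsch. Verw. Gebiete} 70 (1985), 1--13.

\bibitem{dhaene} J. Dhaene and M.~J. Goovaerts. Dependency of risks and
stop-loss order. \emph{ASTIN Bull.} 26 (1996), 201--212.

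\bibitem{ehrhard} A. Ehrhard. Sym\'etrisation dans l'espace de Gauss.
\emph{Math. Scand.} 53 (1983), 281--301.

\bibitem{fan} J. Fan, Y. Liao and J. Yao. Power enhancement in
high-dimensional cross-sectional tests. \emph{Econometrica} 83 (2015),
1497--1541.

\bibitem{fromont} M. Fromont and B. Laurent. Adaptive goodness-of-fit
tests in a density model. \emph{Ann. Statist.} 34 (2006), 680--720.

\bibitem{guchenko} R. Guchenko. Priority-preserving augmentation of
goodness-of-fit tests by conditional calibration. arXiv:2607.15015,
2026.

\bibitem{gutmann} S. Gutmann, J.~H.~B. Kemperman, J.~A. Reeds and
L.~A. Shepp. Existence of probability measures with given marginals.
\emph{Ann. Probab.} 19 (1991), 1781--1797.

\bibitem{harris} T.~E. Harris. A lower bound for the critical
probability in a certain percolation process. \emph{Proc. Cambridge
Philos. Soc.} 56 (1960), 13--20.

\bibitem{he} K. He, F. Sandomirskiy and O. Tamuz. Private private
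information. arXiv:2112.14356.

\bibitem{janssen95} A. Janssen. Principal component decomposition of
non-parametric tests. \emph{Probab. Theory Related Fields} 101 (1995),
193--209.

\bibitem{janssen00} A. Janssen. Global power functions of goodness of
fit tests. \emph{Ann. Statist.} 28 (2000), 239--253.

\bibitem{jin} J. Jin, Z.~T. Ke and J. Wang. Applications of Royen's
Gaussian correlation inequality in high-dimensional testing.
arXiv:2610.15188, 2026.

\bibitem{karlin} S. Karlin and A. Novikoff. Generalized convex
inequalities. \emph{Pacific J. Math.} 13 (1963), 1251--1279.

\bibitem{ketz} P. Ketz, A. McCloskey and J. Scherer. Numerical analysis
of test optimality. arXiv:2512.19843, 2025.

\bibitem{kp19} A.~B. Kock and D. Preinerstorfer. Power in
high-dimensional testing problems. \emph{Econometrica} 87 (2019),
1055--1069.

\bibitem{kp23} A.~B. Kock and D. Preinerstorfer. Consistency of
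\(p\)-norm based tests in high dimensions: characterization,
monotonicity, domination. \emph{Bernoulli} 29 (2023).

\bibitem{krafft} O. Krafft and H. Witting. Optimale Tests und
ung\"unstigste Verteilungen. \emph{Z. Wahrsch. Verw. Gebiete} 7 (1967),
289--302.

\bibitem{latala} R. Lata{\l}a and D. Matlak. Royen's proof of the
Gaussian correlation inequality. In \emph{Geometric Aspects of
Functional Analysis}, Lecture Notes in Math. 2169, Springer, 2017,
265--275.

\bibitem{ms} H. Milbrodt and H. Strasser. On the asymptotic power of the
two-sided Kolmogorov--Smirnov test. \emph{J. Statist. Plann. Inference}
26 (1990), 1--23.

\bibitem{nelson} E. Nelson. The free Markoff field. \emph{J. Funct.
Anal.} 12 (1973), 211--227.

\bibitem{ramdas} A. Ramdas. Anchored multiple testing: a transparent use
of e-closure to improve FDR procedures. arXiv:2610.11279, 2026.

\bibitem{royen} T. Royen. A simple proof of the Gaussian correlation
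conjecture extended to some multivariate gamma distributions. \emph{Far
East J. Theor. Stat.} 48 (2014), 139--145.

\bibitem{sidak} Z. \v Sid\'ak. Rectangular confidence regions for the
means of multivariate normal distributions. \emph{J. Amer. Statist.
Assoc.} 62 (1967), 626--633.

\bibitem{stein} C. Stein. The admissibility of Hotelling's \(T^2\)-test.
\emph{Ann. Math. Statist.} 27 (1956), 616--623.

\bibitem{vdv} A.~W. van der Vaart. \emph{Asymptotic Statistics}.
Cambridge University Press, 1998.

\end{thebibliography}

\appendix

\section{Proofs of the theoretical results}

\subsection{Notation and cited inequalities}

The letters \(G,G_0,G_1,\ldots\) denote independent standard normal
scalars. For a real random variable \(Y\), let
\[
Y^*(x)=\inf\{t:\Pr(Y\leq t)\geq\Phi(x)\}.
\]
Then \(Y^*\) is nondecreasing and \(Y^*(G)\) has the law of \(Y\). For
nonnegative variables, the rearrangement inequality gives
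\(\E[Y_1Y_2]\leq\E[Y_1^*(G)Y_2^*(G)]\). For integrable \(Y\), put
\begin{equation}
\label{eq:M}
M(Y)=\min_{t\in\R}\{\alpha t+\E(Y-t)_+\}.
\end{equation}
By the Neyman--Pearson lemma, \(M(Y)\) is the maximum of \(\E[\Psi Y]\)
over random variables \(\Psi\in[0,1]\) with mean \(\alpha\). In
particular \(M\) is convex.

A \emph{prior} is a finitely supported nonnegative measure \(w\) on
\(\Theta\), of any total mass. Its likelihood ratio is
\[
\Lambda_w(x)=\int\exp\bigl(\langle\theta,x\rangle-\|\theta\|^2/2\bigr)\,dw(\theta),
\]
so that \(\int\pi_\varphi\,dw=\E[\varphi(Z)\Lambda_w(Z)]\). It is a
convex function of finitely many linear functionals of \(x\), and it is
even if \(w\) is symmetric. We write \(\Lambda_w^*\) for
\((\Lambda_w(Z))^*\). Finally, let
\[
f^{[e]}(x)=\E f(\sqrt e\,x+\sqrt{1-e}\,Z),
\qquad
b_e(x)=\Pr(\sqrt e\,x+\sqrt{1-e}\,G>z).
\]
The map \(f\mapsto f^{[e]}\) multiplies the Hermite component of degree
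\(k\) by \(e^{k/2}\). The test \(\varphi^{[e]}\) has power
\(\pi_\varphi(\sqrt e\,\theta)\). Also \(\E b_e(G)=\alpha\) and
\(\E[Gb_e(G)]=\sqrt e\,I(\alpha)\).

We use four published inequalities.

\begin{description}
\item[(R)] \emph{Royen} \cite{royen,latala}. For closed symmetric convex
sets \(A,B\) in finite dimension,
\(\Pr(Z\in A\cap B)\geq\Pr(Z\in A)\Pr(Z\in B)\).

\item[(E)] \emph{Ehrhard} \cite{ehrhard}; for \(d=\infty\) see
\cite[Section~4.2]{bogachev}. If \(A,B\) are convex Borel sets of
positive measure, \(0<\lambda<1\), and a Borel set \(D\) contains
\(\lambda A+(1-\lambda)B\), then
\[
\Phi^{-1}(\Pr(Z\in D))\geq
\lambda\Phi^{-1}(\Pr(Z\in A))+(1-\lambda)\Phi^{-1}(\Pr(Z\in B)).
\]
Applied to sublevel sets, this shows that if \(Y\) is an almost surely
finite convex function of \(Z\), then
\(t\mapsto\Phi^{-1}(\Pr(Y\leq t))\) is concave, and hence \(Y^*\) is
convex. Applied to translates of a rescaled acceptance region, it shows
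that \(\Phi^{-1}\circ\varphi^{[e]}\) is a convex function when
\(\varphi\) is a convex test and \(e<1\).

\item[(B)] \emph{Borell} \cite{borell}. For every test \(\varphi\) of
size \(\alpha\) and every continuous convex \(F\) on \([0,1]\),
\(\E F(\varphi^{[e]}(Z))\leq\E F(b_e(G))\). The case \(d=\infty\)
follows by conditioning on finitely many coordinates and passing to the
limit. Equivalently, the two variables have the same mean and the upper
tail integrals of their quantile functions are ordered. With the
rearrangement inequality this gives, for every prior \(w\),
\begin{equation}
\label{eq:borell}
\int\pi_\varphi(\sqrt e\,\theta)\,dw(\theta)\leq\E[b_e(G)\Lambda_w^*(G)].
\end{equation}

\item[(N)] \emph{Nelson} \cite{nelson}. In the Gaussian \(L^p\) norms,
\(\|f^{[1/(p-1)]}\|_p\leq\|f\|_2\) for \(p\geq2\).
\end{description}

We also need a sign-change lemma of the type introduced by Karlin and
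Novikoff \cite{karlin}.

\begin{lemma}
\label{lem:cross}
Let \(a,b:\R\to[0,1]\) be measurable. Suppose that \(\{a<b\}\) is an
interval, possibly empty or unbounded, that \(\E a(G)=\E b(G)\), and
that \(\E[Ga(G)]\geq\E[Gb(G)]\). Then
\(\E[a(G)Q(G)]\geq\E[b(G)Q(G)]\) for every nondecreasing convex \(Q\)
with \(\E|Q(G)|<\infty\).
\end{lemma}

\begin{proof}
If the interval has finite endpoints \(x_1<x_2\), let \(l\) be the
affine function that agrees with \(Q\) at both. If it is a left
half-line with endpoint \(x_2\), let \(l\equiv Q(x_2)\). In both cases
\(l\) has nonnegative slope and \((Q-l)(a-b)\geq0\). Hence
\(\E[(a-b)Q]\geq\E[(a-b)l]\geq0\).

If it is a right half-line with endpoint \(x_1\), then
\((x-x_1)(a-b)\) is nonpositive and has nonnegative mean, so \(a=b\)
almost everywhere. In the remaining cases \(a-b\) has one sign almost
everywhere and mean zero, so again \(a=b\) almost everywhere.
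\end{proof}

\subsection{Proof of Theorem~\ref{thm:independence}}
\label{app:independence}

\begin{lemma}[Duality]
\label{lem:dual}
Let \(f_0,f_1,\ldots\) be finitely or countably many functions from a
set \(\Theta'\subseteq\Theta\) to \([0,1]\). Suppose that
\(M(\Lambda_w(Z))\geq\int\max_{r\leq L}f_r\,dw\) for every finite \(L\)
and every prior \(w\) on \(\Theta'\). Then some test \(\psi\) of size
\(\alpha\) has \(\pi_\psi\geq f_r\) on \(\Theta'\) for all \(r\).
\end{lemma}

\begin{proof}
The tests of size \(\alpha\) form a convex, weakly compact subset of
Gaussian \(L^2\). Each map \(\psi\mapsto\pi_\psi(\theta)\) is linear and
weakly continuous. It therefore suffices to satisfy finitely many
constraints, say those with \(r\leq L\) and
\(\theta\in\{\theta^{(1)},\ldots,\theta^{(k)}\}\).

The power vectors at these points form a compact convex subset of
\(\R^k\). Suppose that it misses the closed orthant
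\(\{y:y_j\geq\max_{r\leq L}f_r(\theta^{(j)})\text{ for all }j\}\). A
strictly separating linear functional then has nonnegative
coefficients, and so defines a prior that violates the hypothesis.
\end{proof}

\begin{lemma}[Independent criterion]
\label{lem:criterion}
Let \(f_0,f_1,\ldots\) be finitely or countably many even functions from
\(\Theta\) to \([0,1]\). Suppose that for every finite \(L\), all
symmetric priors \(w_0,\ldots,w_L\), and independent variables \(Y_r\)
with the laws of \(\Lambda_{w_r}(Z)\),
\begin{equation}
\label{eq:criterion}
M(Y_0+\cdots+Y_L)\geq\sum_{r=0}^L\int f_r\,dw_r.
\end{equation}
Then some two-sided test \(\psi\) of size \(\alpha\) has
\(\pi_\psi\geq f_r\) for all \(r\).
\end{lemma}

\begin{proof}
We check the hypothesis of Lemma~\ref{lem:dual}. Replacing \(w\) by the
average of \(w\) and its reflection leaves
\(\int\max_{r\leq L}f_r\,dw\) unchanged. By convexity of \(M\) and
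symmetry of \(Z\), it does not increase \(M(\Lambda_w(Z))\). So let
\(w\) be symmetric.

Let \(w_r\) be the restriction of \(w\) to the points at which \(r\) is
the smallest maximizing index. Each \(w_r\) is symmetric,
\(\Lambda_w=\sum_r\Lambda_{w_r}\), and
\(\int\max_{r\leq L}f_r\,dw=\sum_r\int f_r\,dw_r\).

Put \(U=\sum_{r<L}\Lambda_{w_r}(Z)\) and \(V=\Lambda_{w_L}(Z)\). Both
are even convex functions of one finite-dimensional projection of \(Z\).
Take \(Y_L\) independent of \(Z\). By (R), for every \(t\),
\[
\E(t-U-V)_+=\int_\R\Pr(U\leq s,\ V\leq t-s)\,ds
\geq\int_\R\Pr(U\leq s)\Pr(V\leq t-s)\,ds=\E(t-U-Y_L)_+.
\]
Condition on \(Y_L\) and repeat the argument for the remaining terms.
This gives \(\E(t-\Lambda_w(Z))_+\geq\E(t-\sum_rY_r)_+\). The means
agree, so also \(\E(\Lambda_w(Z)-t)_+\geq\E(\sum_rY_r-t)_+\).
By~\eqref{eq:M}, \(M(\Lambda_w(Z))\geq M(\sum_rY_r)\).

Now~\eqref{eq:criterion} and Lemma~\ref{lem:dual} give a test \(\psi\).
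Since the \(f_r\) are even, \(\{\psi(x)+\psi(-x)\}/2\) satisfies the
same constraints.
\end{proof}

Since a prior may be zero, \eqref{eq:criterion} for one value of \(L\)
implies it for all smaller values.

\begin{proof}[Proof of Theorem~\ref{thm:independence}]
Take \(Y_r=\Lambda_{w_r}(Z_r)\). A change of measure in the \(r\)th copy
gives \(\E[\Psi Y_r]\geq\int f_r\,dw_r\). As \(\E\Psi=\alpha\), summing
over \(r\) proves~\eqref{eq:criterion}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chain}}
\label{app:chain}

\begin{proof}
The function \(I(u)/(1-u)\) is strictly increasing and
\(\gamma_0<\alpha\), so \(e_0<1\). We apply Lemma~\ref{lem:criterion} to
\[
f_0(\theta)=\pi_{\varphi_0}(\sqrt{e_0}\,\theta),\qquad
f_r=1-\frac{1-\alpha}{1-\gamma_r}(1-\pi_{s_r}),\quad r\geq1.
\]
Take \(Y_0=\Lambda_{w_0}^*(G)\) and \(Y_r=\Lambda_{w_r}(Z_r)\) for
\(r\geq1\), with \(G\) independent of the \(Z_r\). Put
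\(z_0=\Phi^{-1}(1-\gamma_0)\) and
\[
\Psi=1-\one\{G\leq z_0\}\prod_{r=1}^L\{1-s_r(Z_r)\}.
\]
Then \(\E\Psi=\alpha\), and \(\E[\Psi Y_r]=\int f_r\,dw_r\) for
\(r\geq1\). For the primary term, let
\[
a(x)=\E[\Psi\mid G=x]=1-\frac{1-\alpha}{1-\gamma_0}\one\{x\leq z_0\}.
\]
Since \(b_{e_0}\) is increasing and at most one, \(\{a<b_{e_0}\}\) is an
interval. Moreover,
\[
\E[Ga(G)]=\frac{1-\alpha}{1-\gamma_0}I(\gamma_0)
=\sqrt{e_0}\,I(\alpha)=\E[Gb_{e_0}(G)].
\]
By (E), \(\Lambda_{w_0}^*\) is convex. Lemma~\ref{lem:cross}
and~\eqref{eq:borell} now give \(\E[\Psi Y_0]\geq\int f_0\,dw_0\).
Summing over \(r\) proves~\eqref{eq:criterion}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first replace each secondary test by a scalar score.

\begin{lemma}[Secondary scores]
\label{lem:score}
There are \(C,\delta_0>0\), depending only on \(\alpha\), such that the
following holds. For every convex test \(\varphi\) of size \(\alpha\)
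and every \(e\in(0,\delta_0]\), there is an increasing convex function
\(H\) from \(\R\) onto \(\R\) with \(\E\Phi(H(G))=\alpha\) and
\begin{gather}
\int\pi_\varphi(\sqrt e\,\theta)\,dw(\theta)\leq
\E[\Phi(H(G))\Lambda_w^*(G)]\quad\text{for every prior }w,
\label{eq:score-dom}\\
\|H(G)+z\|_6\leq Ce,\qquad
\Var H(G)\leq\kappa(\varphi)e^2+Ce^3,\qquad
\E[GH(G)]\geq e^2.
\label{eq:score-mom}
\end{gather}
\end{lemma}

\begin{proof}
Take \(\delta_0\leq1/11\). Put \(q=\varphi^{[e]}(Z)\), \(u=q-\alpha\)
and \(h=\Phi^{-1}(q)\). The function \(\varphi-\alpha\) is even and
centered, so its Hermite components have degrees \(2,4,\ldots\). Using
(N) for the second bound, we get
\[
\|u\|_2^2\leq\kappa(\varphi)I(\alpha)^2e^2+e^4,
\qquad
\|u\|_{12}\leq\|(\varphi-\alpha)^{[11e]}\|_2\leq11e.
\]
Apply (B), through monotone approximation, to \(F(y)=1/y+1/(1-y)\). The
normal tail bound shows that \(\E F(b_e(G))\leq C\) for \(e\leq1/11\).
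Since \(|\Phi^{-1}(y)|^{12}\leq CF(y)\), we have \(\|h\|_{12}\leq C\).

Let \(\Omega=\{|u|\leq\min(\alpha,1-\alpha)/2\}\). By Markov's
inequality, \(\Pr(\Omega^c)\leq Ce^{12}\). On \(\Omega\), Taylor's
formula gives \(|h+z-u/I(\alpha)|\leq Cu^2\). Using H\"older's
inequality on \(\Omega^c\), we obtain
\begin{align*}
\|h+z\|_6&\leq C\|u\|_6+C\Pr(\Omega^c)^{1/12}\leq Ce,\\
\|h+z\|_2&\leq\|u\|_2/I(\alpha)+C\|u\|_4^2+C\Pr(\Omega^c)^{1/4}
\leq\sqrt{\kappa(\varphi)}\,e+Ce^2.
\end{align*}

By (E), \(h\) is a convex function of \(Z\), and so \(h^*\) is convex.
Define
\[
H(x)=h^*(x)+e^2x+s,
\]
where \(s\) is chosen so that \(\E\Phi(H(G))=\alpha\). This function is
convex, increasing and onto \(\R\).

For small \(\delta_0\) we have \(\Pr(|h+z|\leq1)\geq1/2\). Hence the map
\(s\mapsto\E\Phi(h+s)\), which equals \(\alpha\) at zero, has derivative
at least \(1/C\) on \([-1,1]\). Adding \(e^2G\) to the argument changes
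the expectation by at most \(e^2\). Therefore \(|s|\leq Ce^2\), and the
first two bounds in~\eqref{eq:score-mom} follow. The third holds because
\(\E[Gh^*(G)]\geq0\).

Finally, \(\Phi(H)-q^*=\Phi(H)-\Phi(h^*)\) has mean zero and changes
sign once, from negative to positive. Since \(\Lambda_w^*\) is
nondecreasing,
\[
\E[\Phi(H(G))\Lambda_w^*(G)]\geq\E[q^*(G)\Lambda_w^*(G)]
\geq\E[q\Lambda_w(Z)].
\]
This is~\eqref{eq:score-dom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} under (b)]
We may assume \(\eta\leq1\). We verify~\eqref{eq:criterion} for
\(f_r(\theta)=\pi_{\varphi_r}(\sqrt{e_r}\,\theta)\) and a finite
\(L\geq1\). Constants \(C\) may depend on \(\alpha\) and \(\eta\), but
not on \(\delta\), \(L\), \(d\) or the tests. The number
\(\delta\leq\delta_0\) is decreased finitely many times. Put
\(S=\sum_{r=1}^Le_r^2\), so that \(S\leq1/\eta\).

\emph{Step 1: the rule.}
For \(r\geq1\), let \(H_r\) be the score of \((\varphi_r,e_r)\) from
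Lemma~\ref{lem:score}, and let \(\mu_r=\E H_r(G)\). Fix \(c\in(1,2]\)
with \((c^2-1)\bar\kappa\leq\eta/4\), and put
\[
\xi_r=c\{H_r(G_r)-\mu_r\}.
\]
For small \(\delta\), \eqref{eq:score-mom} gives
\[
\Var\xi_r\leq\{\kappa(\varphi_r)+\eta/2\}e_r^2,\qquad
\E|\xi_r|^3\leq Ce_r^3,\qquad |\mu_r+z|\leq C\delta.
\]
Define \(\rho>0\) by \(\rho^2=1-\sum_{r=1}^L\Var\xi_r\).
By~\eqref{eq:sharp},
\begin{equation}
\label{eq:rho}
\rho^2\geq e_0+\eta S/2.
\end{equation}
Also \(\rho^2\geq1-(\bar\kappa+1)S\). Together these give
\(\rho^2\geq\eta/\{4(\bar\kappa+1)\}\).

Let \(\xi_0=\rho G_0\) and \(W=\sum_{r=0}^L\xi_r\). Choose \(\tau\) with
\(\Pr(W>\tau)=\alpha\), and put
\[
\Psi=\one\{W>\tau\},\qquad
a_r(x)=\E[\Psi\mid G_r=x],\qquad V_r=W-\xi_r.
\]
We shall apply Lemma~\ref{lem:cross} to the pair \((a_0,b_{e_0})\) and
to the pairs \((a_r,\Phi\circ H_r)\), \(r\geq1\). All these functions
have mean \(\alpha\).

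\emph{Step 2: sign changes.}
Each \(V_r\) is a convex function of a Gaussian vector, and its law has
support \(\R\). By (E), \(\Gamma_r(t)=\Phi^{-1}(\Pr(V_r\leq t))\) is
finite and concave. Thus \(\Phi^{-1}(a_0(x))=-\Gamma_0(\tau-\rho x)\) is
convex. As \(e_0<1\), the function \(\Phi^{-1}(b_{e_0}(x))\) is affine.
Hence \(\{a_0<b_{e_0}\}\) is an interval.

For \(r\geq1\), write \(a_r=A_r\circ H_r\), where
\[
A_r(y)=\Pr\{V_r>\tau-c(y-\mu_r)\}.
\]
The function \(\Phi^{-1}(A_r(y))-y\) is convex, so \(\{A_r<\Phi\}\) is
an interval. Its preimage under the increasing function \(H_r\) is
\(\{a_r<\Phi\circ H_r\}\), which is therefore an interval too.

\emph{Step 3: normal approximation.}
Let \(p\) be the density of \(W\), and let \(p_r\) be the density of
\(V_r\) for \(r\geq1\). The functions \(y\mapsto\Phi((t-y)/\rho)\) and
\(y\mapsto\rho^{-1}\Phi'((t-y)/\rho)\) have third derivatives bounded by
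\(C\), uniformly in \(t\). Following Lindeberg, replace
\(\xi_1,\ldots,\xi_L\) one at a time by centered normal variables with
the same variances. By Taylor's formula, the \(r\)th replacement changes
the expectation of either function by at most \(Ce_r^3\). Since
\(\Var W=1\),
\[
\sup_t|\Pr(W\leq t)-\Phi(t)|+\sup_t|p(t)-\Phi'(t)|
\leq C\sum_{r=1}^Le_r^3\leq C\delta S.
\]
For small \(\delta\) it follows that
\begin{equation}
\label{eq:clt}
|\tau-z|\leq C\delta S,\qquad p(\tau)\geq(1-C\delta S)I(\alpha)>0.
\end{equation}
The same argument applies to \(V_r\), whose variance is within
\(C\delta^2\) of one. It gives
\begin{equation}
\label{eq:clt-r}
\sup_t|p_r(t)-\Phi'(t)|\leq C\delta,\qquad r\geq1.
\end{equation}

\emph{Step 4: the primary moment.}
Integrating over \(G_0\) first,
\[
\E[Ga_0(G)]=\E\,\Phi'\bigl((\tau-V_0)/\rho\bigr)=\rho\,p(\tau).
\]
By~\eqref{eq:rho}, for small \(\delta\),
\[
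\rho^2(1-C\delta S)^2\geq e_0+(\eta/2-2C\delta)S\geq e_0.
\]
With~\eqref{eq:clt}, this yields
\(\E[Ga_0(G)]\geq\sqrt{e_0}\,I(\alpha)=\E[Gb_{e_0}(G)]\).

\emph{Step 5: the secondary moments.}
Fix \(r\geq1\) and put \(D=A_r-\Phi\). For all \(y\),
\[
D'(y)=c\,p_r\bigl(\tau-c(y-\mu_r)\bigr)-\Phi'(y)\geq-1.
\]
If \(|y+z|\leq\omega\), the argument of \(p_r\) is within
\(C(\omega+\delta)\) of \(z\). By~\eqref{eq:clt-r}, we then have
\(D'(y)\geq(c-1)I(\alpha)-C(\omega+\delta)\). Fix
\(\omega=\omega(\alpha,\eta)>0\) so that, for small \(\delta\), this is
at least \(m:=(c-1)I(\alpha)/2\in(0,1)\).

Let
\[
J(y)=\int_{-z}^y\one\{|t+z|>\omega\}\,dt,
\qquad\text{so that}\qquad |J(y)|\leq\omega^{-2}|y+z|^3.
\]
The function \(D(y)-my+2J(y)\) is nondecreasing. Its value at \(H_r(G)\)
therefore has nonnegative covariance with \(G\). By the Cauchy--Schwarz
inequality and~\eqref{eq:score-mom},
\[
\E[G\,D(H_r(G))]
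\geq m\,\E[GH_r(G)]-2\omega^{-2}\|H_r(G)+z\|_6^3
\geq me_r^2-Ce_r^3\geq0
\]
for small \(\delta\). That is, \(\E[Ga_r(G)]\geq\E[G\Phi(H_r(G))]\).

\emph{Step 6: conclusion.}
Given symmetric priors \(w_r\), take \(Y_r=\Lambda_{w_r}^*(G_r)\). The
functions \(\Lambda_{w_r}^*\) are nondecreasing and, by (E), convex.
Apply Lemma~\ref{lem:cross}, and then~\eqref{eq:borell} for \(r=0\)
and~\eqref{eq:score-dom} for \(r\geq1\). This gives
\[
\E[\Psi Y_r]=\E[a_r(G)\Lambda_{w_r}^*(G)]\geq\int f_r\,dw_r,
\qquad r=0,\ldots,L.
\]
Summing proves~\eqref{eq:criterion}, and Lemma~\ref{lem:criterion}
supplies \(\psi\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} under (a)]
Put \(C_\alpha=\max\{\bar\kappa+1,\ \delta(\alpha,1)^{-2}\}\). Then (a)
implies (b) with \(\eta=1\) for every choice of convex secondary tests.
So~\eqref{eq:criterion} holds for every such choice.

Now let the secondary tests be arbitrary, and fix symmetric priors
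\(w_r\). For \(r\geq1\), replace \(\varphi_r\) by a test of size
\(\alpha\) that maximizes
\(\int\pi_\varphi(\sqrt{e_r}\,\theta)\,dw_r(\theta)\). The maximizer can
be taken convex. Indeed, if \(w_r\) charges a nonzero point, the
relevant likelihood ratio is an even, convex, nonconstant analytic
function of a finite-dimensional projection. Its level sets are null, so
the Neyman--Pearson test accepts on one of its sublevel sets. Otherwise
every test of size \(\alpha\) is a maximizer.

The replacement leaves the left side of~\eqref{eq:criterion} unchanged
and does not decrease the right side. Hence~\eqref{eq:criterion} holds
for the original tests, and Lemma~\ref{lem:criterion} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

\begin{proof}
If \(\psi\succeq_e\varphi\), then
\(\pi_\psi(\theta)-\pi_\varphi(\sqrt e\,\theta)\) has a minimum at the
origin. Thus \(K(\psi)-eK(\varphi)\) is positive semidefinite.

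(i) The lower bound on \(e^{(L)}\) follows from
Theorem~\ref{thm:main}(b) with \(e_0=0\) and arbitrarily small \(\eta\).
For the upper bound, suppose that \(\psi\) has efficiency at least \(e\)
relative to each copy. The matrix \(K=K(\varphi)\) is positive
semidefinite, because \(\pi_\varphi\) is minimal at the origin by
Anderson's inequality \cite{anderson}. Let \(Z^{(r)}\) be the \(r\)th
block of \(Z\), and put
\(U_r=Z^{(r)\top}KZ^{(r)}-\operatorname{tr}K\). Then
\(\E[\psi(Z)U_r]\geq e\|K\|_{\mathrm{HS}}^2\).

The \(U_r\) are iid and centered, with variance
\(2\|K\|_{\mathrm{HS}}^2\). The central limit theorem holds for them in
the \(L^1\) Wasserstein distance, in which \(M\) is continuous, and
\(M(G)=I(\alpha)\). Hence
\[
Le\|K\|_{\mathrm{HS}}^2\leq M(U_1+\cdots+U_L)
=\{I(\alpha)+o(1)\}\sqrt{2L}\,\|K\|_{\mathrm{HS}}.
\]
This says that \(\kappa(\varphi)Le^2\leq1+o(1)\).

(ii) Write \(G_0,\ldots,G_L\) for the coordinates of \(Z\), and put
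\(k=\E[(G^2-1)\one\{|G|>\zeta\}]=2\zeta\Phi'(\zeta)\). Then
\begin{equation}
\label{eq:curv}
\E[\psi(Z)(G_r^2-1)]\geq ke_r,\qquad r=0,\ldots,L.
\end{equation}
Let \(U=\sum_{r\geq1}e_r(G_r^2-1)\). We have \(\E U=0\) and
\(\E U^2=2S\), and the fourth moment gives \(\E|U|^3\leq CS^{3/2}\). For
\(t>0\), \eqref{eq:curv} and~\eqref{eq:M} give
\[
k(e_0+tS)\leq\alpha(\zeta^2-1)+\E(G_0^2-\zeta^2+tU)_+=k+\E R(tU),
\]
where \(R(y)=\E(G^2-\zeta^2+y)_+-\E(G^2-\zeta^2)_+-\alpha y\).

This function satisfies \(|R(y)|\leq|y|\). It is smooth near zero, with
\(R(0)=R'(0)=0\) and \(R''(0)=\Phi'(\zeta)/\zeta=k/(2\zeta^2)\). So for
all \(y\),
\[
R(y)\leq Cy^2
\qquad\text{and}\qquad
R(y)\leq\frac{ky^2}{4\zeta^2}+C|y|^3.
\]
The first bound, with a small fixed \(t\), gives the first claim. The
second, with \(t=\zeta^2\), gives the second.

(iii) Let \(\gamma_r=\Pr(G\notin B_r)\leq\alpha\). Let \(k(\gamma)\) be
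the maximum of \(\E[(G^2-1)\one\{G\in B\}]\) over sets of probability
\(\gamma\). It is attained by the two tails, so \(k(\alpha)=k\), the
function \(k(\cdot)\) increases on \([0,0.3]\), and
\(k(\gamma)\leq C\gamma\log(2/\gamma)\). By independence
and~\eqref{eq:curv},
\[
ke_r\leq k(\gamma_r)\prod_{s\neq r}(1-\gamma_s).
\]
For \(r\geq1\) this gives \(\gamma_r\geq c_\alpha e_r/\log(2/e_r)\). For
\(r=0\) it gives
\[
1-e_0\geq1-\prod_{r\geq1}(1-\gamma_r)\geq(1-\alpha)\sum_{r\geq1}\gamma_r.
\]
The two bounds together prove the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:onesided}}
\label{app:onesided}

\begin{proof}
Use Lemma~\ref{lem:dual} with \(\Theta'=[0,\infty)^d\) and
\(f_r(\theta)=\pi_{\varphi_r}(\sqrt{e_r}\,\theta)\). Split a prior as
\(w=\sum_rw_r\) according to the smallest maximizing index. All partial
sums of the \(\Lambda_{w_r}\) are coordinatewise nondecreasing. By
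Harris's inequality \cite{harris}, two decreasing events are
nonnegatively correlated under a product measure. This replaces (R) in
the proof of Lemma~\ref{lem:criterion}, and gives
\[
M(\Lambda_w(Z))\geq M\Bigl(\sum_r\Lambda_{w_r}^*(G_r)\Bigr).
\]
Let \(\Psi\) be the indicator of the event
\(\sum_r\sqrt{e_r}\,G_r+(1-\sum_re_r)^{1/2}G>z\). Then
\(\E[\Psi\mid G_r]=b_{e_r}(G_r)\). By~\eqref{eq:borell}, the right side
of the display is at least \(\sum_r\int f_r\,dw_r\), as required.

For necessity, one-sided derivatives at the origin show that the \(r\)th
coordinate of \(\E[\psi(Z)Z]\) is at least \(\sqrt{e_r}\,I(\alpha)\).
The Euclidean norm of this vector is at most \(M(G)=I(\alpha)\).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:iid}}
\label{app:iid}

\begin{proof}
Let \(X_n\in\R^\infty\) have coordinates
\(n^{-1/2}\sum_{i=1}^ng_j(Y_i)\). Choose continuous tests
\(\psi^{(k)}\), each depending on finitely many coordinates, with
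\(\E|\psi^{(k)}(Z)-\psi(Z)|\to0\). Under \(P_0\), for fixed \(k\), the
pair \((\psi^{(k)}(X_n),X_n)\) converges in law to
\((\psi^{(k)}(Z),Z)\) in the product topology. Convergence in law on
this space is metrizable. So if \(k_n\to\infty\) slowly enough and
\(\psi_n=\psi^{(k_n)}(X_n)\), then \((\psi_n,X_n)\) converges in law to
\((\psi(Z),Z)\).

For a local sequence, the log-likelihood ratio is
\(n^{-1/2}\sum_iv(Y_i)-\|\theta\|^2/2+o_{P_0}(1)\)
\cite[Lemma~25.14]{vdv}. Its first term is approximated in \(L^2\),
uniformly in \(n\), by finite linear combinations of coordinates of
\(X_n\). Hence \(\psi_n\) and the log-likelihood ratio converge jointly
to \(\psi(Z)\) and \(\langle\theta,Z\rangle-\|\theta\|^2/2\). Le Cam's
third lemma \cite[Theorem~6.6]{vdv} gives
\(\E_{P_n}\psi_n\to\pi_\psi(\theta)\). Mixing \(\psi_n\) with the
constant test \(0\) or \(1\), with a weight tending to zero, makes its
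size exactly \(\alpha\).

For the second claim, note that relative to the sample size
\(\lfloor e_rn\rfloor\), the distributions \(P_n\) are local with
parameter \(\sqrt{e_r}\,\theta\). The limit in question is thus
\(\pi_\psi(\theta)-\pi_{\varphi_r}(\sqrt{e_r}\,\theta)\), which is
nonnegative for the test \(\psi\) of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cliff}}
\label{app:cliff}

\begin{proof}
The limiting KS statistic is \(\|\mathbb B+\mu\|_\infty\), where
\(\mathbb B\) is a Brownian bridge and
\(\mu(t)=\int_0^tv(\Phi^{-1}(s))\,ds\). Let \(c<c'\) be its critical
values at levels \(\alpha\) and \(\gamma_0\), and fix \(a\in(c,c')\).
Let \(\mu\) be the triangular function of height \(a\) supported on
\([t_0-\omega,t_0+\omega]\subset(0,1)\). Its derivative is bounded and
has mean zero, so it corresponds to some \(\theta\in\ell^2\).

Let \(g\) be either of the two polynomials that define the secondary
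statistics. That statistic is shifted by
\(-\int_0^1\mu\,(g\circ\Phi^{-1})'\,dt\), which tends to zero as
\(\omega\to0\) with \(t_0\) fixed. In the same limit,
\(\|\mathbb B+\mu\|_\infty\to\max\{\|\mathbb B\|_\infty,|\mathbb B(t_0)+a|\}\)
almost surely. As \(t_0\to0\), this tends to
\(\max\{\|\mathbb B\|_\infty,a\}\).

Along a diagonal sequence, KS at level \(\alpha\) therefore rejects with
probability tending to one, because \(a>c\). Because \(a<c'\) and the
null statistics have continuous laws, the rejection probability of
\(\psi\) tends to its null value \(\alpha\).
\end{proof}

\end{document}
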